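# A Necessary and Sufficient Condition for Weak Consistency of Maximum Likelihood Estimation in Stable Gaussian Networks of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact maximum likelihood estimation of the plants in a known, stable interconnection of Gaussian ARMAX models from partial node measurements. The exogenous signal is an arbitrary deterministic sequence, and the noise polynomials may have zeros anywhere, including on the unit circle. For a compact parameter set, we give an explicit condition that is necessary for any estimator to be consistent in probability throughout the set, and we prove that it is sufficient for maximum likelihood. The proof rests on an exponential finite-sample bound whose constants do not depend on the exogenous signal. For an identifiable network with coprime plants and a polynomially bounded exogenous signal, the estimate from $N$ samples converges with probability one if the smallest eigenvalue of an input Gram matrix outgrows $\ln\ln N$. A first-order example shows that this growth rate cannot be lowered.

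**Keywords:** dynamic networks, maximum likelihood, consistency, excitation, finite-sample bounds.

## I. Introduction

Large interconnected systems can usually be measured at only a few nodes, and it is often costly to excite them. It is therefore important to know how little an experiment can contain and still determine the subsystems. For networks with known topology, this question has been studied through consistency and through identifiability, e.g. [4]–[6].

Hansson, da Mata and Andersen [1] consider maximum likelihood (ML) estimation in a network of autoregressive moving-average models with exogenous inputs (ARMAX), over a compact set of stable closed loops. They prove that the plant estimates converge with probability one. Their theorem needs noise zeros strictly inside the unit circle, a stationary and ergodic exogenous signal with positive definite spectrum, and identifiability from the response to that signal. Sufficient conditions for informativity were added in [2], and subnetworks were treated in [3].

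Other related work falls into three groups. The first assumes sustained excitation [7]–[10]. The results in [9], [10] allow noise zeros on the unit circle and noncompact parameter sets, but require convergence of the normalized sample covariances of the input. The second group concerns weak excitation. In linear regression with a fixed design, divergence of the smallest Gram eigenvalue gives strong consistency [11]. Wu [12] showed that an analogous condition is necessary in nonlinear regression, and sufficient under further restrictions. Extended least squares for ARMAX models is consistent, also under feedback, given a positive real condition and more than logarithmic excitation [13]. The third group gives finite-sample bounds for prediction error methods. The bounds in [14] assume quadratic identifiability, and those in [15] assume stationary data and uniformly stable predictors.

We keep the Gaussian model, the estimator and the compact parameter set of [1]. The exogenous signal is any deterministic sequence, and the noise zeros are unrestricted. We prove:

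1. an exponential bound on the Bhattacharyya distance between the estimated and the true model, uniform in the exogenous signal and in all sufficiently large sample sizes (Theorem 2);
2. a necessary and sufficient condition for consistency in probability on the parameter set, which shows that ML is consistent whenever any estimator is (Theorem 3);
3. strong consistency for identifiable networks with coprime plants when a polynomially bounded signal has excitation outgrowing $\ln\ln N$, in place of the linear growth in [1] (Theorem 4);
4. necessity of this growth rate in a first-order example (Theorem 5).

To our knowledge, these results are also new for a single ARMAX model. Bounding a likelihood ratio on shells around the true model is classical [16]–[18]. The main new step is a covering bound for these shells that holds uniformly in the input and without a stable predictor.

Sections II–IV introduce the model, the estimator and the new condition. Section V treats consistency, and Section VI discusses sharpness. The longer proofs are in the Appendix.

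### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum of $\|\cdot\|$ on the unit circle. The complex variable $z$ also denotes the forward shift. Time intervals consist of integers. The letter $K$ denotes a finite positive constant that may change between occurrences.

## II. Model of Network

The network consists of $M$ scalar modules
$$y^i_k+\sum_{j=1}^{n^i}a^i_jy^i_{k-j}=\sum_{j=1}^{n^i}b^i_ju^i_{k-j}+e^i_k+\sum_{j=1}^{n^i}c^i_je^i_{k-j},$$
where all $e^i_k$ are independent and Gaussian, with mean zero and variance $\lambda^i>0$. The interconnection and the measurements are
$$u_k=\Upsilon y_k+\Omega r_k,\qquad x_k=T_o\begin{bmatrix}y_k\\u_k\end{bmatrix}=J_ey_k+J_rr_k,$$
with $r_k\in\mathbb R^m$ and $x_k\in\mathbb R^p$. The signal $r$ and the matrices $\Upsilon,\Omega,T_o$ are known. Let $n=\sum_in^i\ge1$ and $\theta=(a,b,c,\lambda)$. The plant parameter is $\psi=(a,b)$, and the subscript zero marks true values.

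Let $\mathbf A,\mathbf B,\mathbf C$ be diagonal, with entries $1+\sum_ja^i_jz^{-j}$, $\sum_jb^i_jz^{-j}$ and $1+\sum_jc^i_jz^{-j}$. The plant transfer matrix is $\mathbf G=\mathbf A^{-1}\mathbf B$. The transfer matrices from $r$ and $e$ to $x$ are
$$\mathbf G_c=J_e(\mathbf A-\mathbf B\Upsilon)^{-1}\mathbf B\Omega+J_r,\qquad \mathbf H_c=J_e(\mathbf A-\mathbf B\Upsilon)^{-1}\mathbf C.$$
The closed-loop poles $\alpha_i$ are defined by
$$d_\theta(z)=\det(\mathbf A-\mathbf B\Upsilon)=\prod_{i=1}^n(1-\alpha_iz^{-1}).$$
By Cramer's rule, $d_\theta\mathbf G_c$ and $d_\theta\mathbf H_c$ are polynomials in $z^{-1}$ of degree at most $n$.

Let $\Theta_o$ be the set of parameters with $\max_i|\alpha_i|<1$. For $\rho<1$, let $\Theta_\rho$ be the unbounded set on which $\max_i|\alpha_i|\le\rho$. The estimate is computed over a compact set $\Theta\subset\Theta_o$ containing $\theta_0$. Every such set lies in some $\Theta_\rho$, and there
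$$(1-\rho)^n\le|d_\theta(z)|\le2^n,\qquad |z|=1. \tag{1}$$

The assumptions of [1] are as follows.

- **A1.** The polynomials $z^{n^i}\mathbf A_{ii}$ and $z^{n^i}\mathbf B_{ii}$ are coprime for each $i$.
- **A2.** The rows of $J_e$ are linearly independent.
- **A3.** No $\mathbf C_{ii}$ vanishes on $|z|=1$. The consistency theorem in [1] requires this on $|z|\ge1$, uniformly on $\Theta$.
- **A4.** The signal $r$ is stationary, ergodic and independent of $e$, with finite variance and a positive definite spectrum.
- **A5.** The only plant $\mathbf G$ that gives the true $\mathbf G_c$ is $\mathbf G_0$.

Only A2 is a standing assumption here. It is no restriction, since a measurement corresponding to a dependent row of $J_e$ is determined by $r$ and the other measurements.

## III. Maximum Likelihood Estimation

Let $r$ be deterministic, with $r_k=0$ for $k\le0$. Then $x=\mu(\theta)+w$, where $\mu(\theta)=\mathbf G_cr$ and $w$ is stationary and Gaussian with spectrum
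$$\Phi_\theta=\mathbf H_c\operatorname{diag}(\lambda)\mathbf H_c^*.$$
Since $\mathbf H_c(\infty)=J_e$, Assumption A2 makes $\Phi_\theta$ positive definite at all but finitely many points of the unit circle. Hence the covariance matrix $\Gamma_N(\theta)$ of $(w_1,\dots,w_N)$ is positive definite. In formulas involving $\Gamma_N$, a signal stands for the vector of its first $N$ values.

Let $\mathbb P_\theta$ be the law of $x$, and write $\mathbb P_0=\mathbb P_{\theta_0}$. Let $\mathcal L_N(\theta)$ be the Gaussian density of $(x_1,\dots,x_N)$ with mean $\mu(\theta)$ and covariance $\Gamma_N(\theta)$. The ML estimate $\hat\theta_N$ is any measurable maximizer of $\mathcal L_N$ over $\Theta$. This is the estimate that [1] defines through the time-varying Kalman filter with Lyapunov initialization. The likelihood ratio
$$Z_N(\theta)=\mathcal L_N(\theta)/\mathcal L_N(\theta_0)$$
satisfies $Z_N(\hat\theta_N)\ge1$.

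## IV. Informative Signals and Identifiability

We measure how well an experiment separates two models by the Bhattacharyya distance
$$D_N(\theta,\theta')=-\ln\int\sqrt{\mathcal L_N(\theta)\mathcal L_N(\theta')}\,dx.$$
This distance is additive over independent observations and cannot increase when a function is applied to the data. In particular, it is nondecreasing in $N$.

Write $\Delta\mu=\mu(\theta)-\mu(\theta')$, $\Gamma=\Gamma_N(\theta)$ and $\Gamma'=\Gamma_N(\theta')$. Let $\sigma_i$ be the eigenvalues of $\Gamma'^{-1}\Gamma$. Gaussian integration gives
$$D_N(\theta,\theta')=\tfrac14\Delta\mu^T(\Gamma+\Gamma')^{-1}\Delta\mu-\tfrac14\sum_i\ln(1-\tau_i^2),\qquad \tau_i=\frac{\sigma_i-1}{\sigma_i+1}. \tag{2}$$
Thus $D_N$ is continuous. For any event $\mathcal A$ determined by the first $N$ samples, the Cauchy–Schwarz inequality gives the standard two-point bound
$$\mathbb P_\theta(\mathcal A)+\mathbb P_{\theta'}(\mathcal A^c)\ge\int\min\{\mathcal L_N(\theta),\mathcal L_N(\theta')\}\,dx\ge\tfrac12e^{-2D_N(\theta,\theta')}. \tag{3}$$

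The excitation in $r$ is quantified by
$$\nu_N=\lambda_{\min}\Big(\sum_{k=1}^N\varphi_k\varphi_k^T\Big),\qquad\varphi_k=(r_{k-1},\dots,r_{k-2n})\in\mathbb R^{2nm}.$$

**Lemma 1.** Assume A2, and let $\Theta\subset\Theta_o$ be compact. There is a $K$, independent of $r$, such that for $N\ge8n$ and $\theta,\theta'\in\Theta$,
$$N\|\Phi_\theta-\Phi_{\theta'}\|_\infty^2+\nu_N\|\mathbf G_c(\theta)-\mathbf G_c(\theta')\|_\infty^2\le KD_N(\theta,\theta').$$

*Proof.* The spectra are uniformly bounded, so $\Gamma+\Gamma'\preceq KI$. The $\tau_i$ are the eigenvalues of $(\Gamma+\Gamma')^{-1}(\Gamma-\Gamma')$. Therefore (2) gives
$$\|\Delta\mu\|^2+\|\Gamma-\Gamma'\|_F^2\le KD_N(\theta,\theta').$$

Let $g=d_\theta d_{\theta'}$. Then $|g|^2(\Phi_\theta-\Phi_{\theta'})$ is a trigonometric polynomial of degree at most $2n$. Its coefficients are bounded linear combinations of the Fourier coefficients of $\Phi_\theta-\Phi_{\theta'}$ with lags in $[-4n,4n]$. Each of these occurs at least $N/2$ times as a block of $\Gamma-\Gamma'$. With (1), this bounds the first term.

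Next, $g(\mathbf G_c(\theta)-\mathbf G_c(\theta'))=\sum_{j=1}^{2n}E_jz^{-j}$, and $(g\Delta\mu)_k=[E_1\ \cdots\ E_{2n}]\varphi_k$. Hence $\nu_N\sum_j\|E_j\|_F^2\le K\|\Delta\mu\|^2$. With (1), this bounds the second term. ∎

The following condition will replace A1 and A3–A5.

- **A6.** Whenever $\theta,\theta'\in\Theta$ satisfy $\psi\ne\psi'$ and $\Phi_\theta=\Phi_{\theta'}$, it holds that $\Delta\mu^T\Gamma_N(\theta)^{-1}\Delta\mu\to\infty$.

By (2) and Lemma 1, A6 is equivalent to
$$D_N(\theta,\theta')\to\infty\quad\text{for all }\theta,\theta'\in\Theta\text{ with }\psi\ne\psi'. \tag{4}$$

*Remark 1.* The divergence in A6 holds if $\sum_k\|\Delta\mu_k\|^2=\infty$. Under A3 the spectrum is nonsingular on the circle, and the two conditions are equivalent. Thus A6 is a version of Wu's condition [12], imposed only on pairs that the noise spectrum does not separate. The use of the noise spectrum for network identifiability is known, see e.g. [6].

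## V. Consistency

Under weak excitation, the limit of $N^{-1}\ln\mathcal L_N$ need not separate different plants. We therefore work with the unnormalized likelihood and bound
$$\Delta_N=\sup\{D_N(\theta,\theta_0):\theta\in\Theta_\rho,\ Z_N(\theta)\ge1\}.$$
If $\Theta\subset\Theta_\rho$, then $D_N(\hat\theta_N,\theta_0)\le\Delta_N$. Define
$$\ell_N=\ln\ln\Big(N+\sum_{k=1}^N\|r_k\|^2\Big),\qquad S_\theta=|d_\theta|^2\Phi_\theta,\qquad\chi(\theta)=\frac{\|S_\theta\|_\infty^p}{\|\det S_\theta\|_\infty}.$$
For polynomially bounded $r$ we have $\ell_N\sim\ln\ln N$. The function $\chi$ is finite and continuous on $\Theta_o$, and it equals one when $p=1$.

**Theorem 2.** Assume A2. Let $\rho<1$ and $\theta_0\in\Theta_\rho$, and let $r$ be any deterministic signal.

(a) For each $\gamma\in(0,1)$ there are $N_0$ and $K$ such that
$$\mathbb P_0(\Delta_N\ge t)\le Ke^{-\gamma t},\qquad N\ge N_0,\quad t\ge0.$$
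The constants depend only on $\gamma,n,p,m,\rho$ and an upper bound for $\chi(\theta_0)$.

(b) With probability one, $\limsup_{N\to\infty}\Delta_N/\ell_N\le1$.

The proof is in Appendices A–C. To pass to the plant parameters, let
$$\beta_N(\varepsilon)=\min\{D_N(\theta,\theta'):\theta,\theta'\in\Theta,\ \|\psi-\psi'\|\ge\varepsilon\},$$
with $\min\emptyset=\infty$.

**Theorem 3.** Assume A2. Let $\Theta\subset\Theta_o$ be compact and let $r$ be deterministic. The following statements are equivalent.

1. Condition A6 holds.
2. Some estimator of $\psi$ is consistent in probability for every $\theta_0\in\Theta$.
3. The ML estimate $\hat\psi_N$ is consistent in probability, uniformly in $\theta_0\in\Theta$.
4. There is a deterministic sequence $N_j\to\infty$ such that $\hat\psi_{N_j}\to\psi_0$ with probability one for every $\theta_0\in\Theta$.

Moreover, for each $\gamma\in(0,1)$ there are $K$ and $N_0$, independent of $r$, such that for $N\ge N_0$ and $\varepsilon>0$,
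$$\sup_{\theta\in\Theta}\mathbb P_\theta(\|\hat\psi_N-\psi\|\ge\varepsilon)\le Ke^{-\gamma\beta_N(\varepsilon)}. \tag{5}$$
Conversely, every estimator $\tilde\psi_N$ satisfies
$$\sup_{\theta\in\Theta}\mathbb P_\theta(\|\tilde\psi_N-\psi\|\ge\varepsilon/2)\ge\tfrac14e^{-2\beta_N(\varepsilon)}. \tag{6}$$

*Proof.* An ML error of at least $\varepsilon$ implies $\Delta_N\ge\beta_N(\varepsilon)$. Since $\chi$ is bounded on $\Theta$, Theorem 2(a) gives (5).

If $\|\psi-\psi'\|\ge\varepsilon$, apply (3) with $\mathcal A=\{\|\tilde\psi_N-\psi\|\ge\varepsilon/2\}$. A minimizing pair gives (6). For a fixed pair and a consistent estimator, the left side of (3) tends to zero. This gives (4), so statement 2 implies statement 1.

Assume statement 1. For fixed $\varepsilon$ and $t$, the pairs with $\|\psi-\psi'\|\ge\varepsilon$ and $D_N(\theta,\theta')\le t$ form a decreasing sequence of compact sets. Their intersection is empty by (4), so one of them is empty. Hence $\beta_N(\varepsilon)\to\infty$, and (5) gives statement 3.

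Given statement 3, choose increasing $N_j$ such that an error of at least $1/j$ has probability at most $2^{-j}$ throughout $\Theta$. The Borel–Cantelli lemma gives statement 4. Finally, using $\hat\psi_{N_j}$ for $N_j\le N<N_{j+1}$ shows that statement 4 implies statement 2. ∎

*Remark 2.* The same proof applies when $\psi$ is any continuous function of $\theta$, such as the coefficients of a single module.

We next consider almost sure convergence of the whole sequence.

**Theorem 4.** Assume A2. Let $\Theta\subset\Theta_o$ be compact, let $r$ be deterministic, and let A1 and A5 hold at $\theta_0$.

(a) If $\nu_N\to\infty$, then $\hat\psi_N\to\psi_0$ in probability.

(b) If $\nu_N/\ell_N\to\infty$, then $\hat\psi_N\to\psi_0$ with probability one.

(c) Suppose that the derivative of $\psi\mapsto\mathbf G_c$ is injective at $\psi_0$. Then $\nu_N\|\hat\psi_N-\psi_0\|^2=O(\ell_N)$ with probability one. There are also $K$ and $N_0$, independent of $r$, such that
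$$\mathbb P_0\big(\nu_N\|\hat\psi_N-\psi_0\|^2\ge Kt\big)\le Ke^{-t},\qquad N\ge N_0,\quad t\ge0.$$

*Proof.* Lemma 1 gives
$$\nu_N\|\mathbf G_c(\hat\theta_N)-\mathbf G_c(\theta_0)\|_\infty^2\le K\Delta_N.$$
By A5, equality of the closed-loop transfer matrices implies $\mathbf G=\mathbf G_0$. By A1 and the prescribed degrees of the monic denominators, this implies $\psi=\psi_0$. Compactness therefore bounds $\|\mathbf G_c(\theta)-\mathbf G_c(\theta_0)\|_\infty$ away from zero when $\|\psi-\psi_0\|\ge\varepsilon$. Parts (a) and (b) follow from Theorem 2.

In (c), injectivity gives $\|\psi-\psi_0\|\le K\|\mathbf G_c(\theta)-\mathbf G_c(\theta_0)\|_\infty$ near $\psi_0$. The preceding argument extends this inequality to $\Theta$, and Theorem 2 applies again. ∎

*Remark 3.* A random $r$ that is independent of $e$ is covered by conditioning. If $r$ was nonzero before time one, the data contain an additional exponentially decaying transient $\xi$. Inequality (11) below gives
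$$\sup_N\big(\xi^T\Gamma_N(\theta_0)^{-1}\xi\big)^{1/2}\le K\sum_kk^{np}\|\xi_k\|<\infty.$$
The likelihood ratio of the shifted law has second moment $\exp(\xi^T\Gamma_N(\theta_0)^{-1}\xi)$, which is bounded in $N$. That law is therefore absolutely continuous with respect to $\mathbb P_0$, and convergence in probability and with probability one are preserved.

**Corollary 4.1.** Let $\Theta\subset\Theta_o$ be compact. Under A1, A2, A4 and A5, it holds that $\hat\psi_N\to\psi_0$ with probability one, wherever the noise zeros are located.

*Proof.* By A4 and the ergodic theorem, $\nu_N/N$ has a positive limit and $\ell_N\sim\ln\ln N$ with probability one. Apply Theorem 4(b) and Remark 3. ∎

The corollary contains the consistency theorem of [1].

## VI. Discussion

In linear regression with a fixed design, divergent excitation already gives strong consistency [11]. This fails when the plant and the noise model share parameters. Consider one module with $x=y$,
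$$y_k+ay_{k-1}=br_{k-1}+e_k+ce_{k-1},\qquad\Theta=\{|a|,|c|\le\tfrac12,\ \tfrac12\le b,\lambda\le2\}. \tag{7}$$
Assumptions A1–A3 and A5 hold throughout $\Theta$. Let $r_k\in\{0,1\}$, with no two consecutive ones. The Gram matrix is then diagonal, and $\nu_N$ is the number of ones up to time $N-2$.

**Theorem 5.** For the model (7) and any such $r$, the following hold.

(a) The estimate $\hat\psi_N$ is consistent in probability for every $\theta_0\in\Theta$ if and only if $\nu_N\to\infty$.

(b) It is consistent with probability one for every $\theta_0\in\Theta$ if and only if $\nu_N/\ln\ln N\to\infty$. If this condition fails and $\theta_0=(0,1,0,1)$, then $\limsup_N|\hat a_N|>0$ with probability one.

The proof is in Appendix D. All models with $a=c$ have white noise. Rare fluctuations in the noise favor some values of $a$ over others by a log-likelihood of order $\ln\ln N$, and the excitation has to outweigh them.

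*Remark 4.* Theorem 2 fails for $\gamma>1$, and the constant one in part (b) cannot be lowered. In (7), take $r_k=1$ for $k\ge1$ and $\theta_0=(0,1,0,1)$. Let $\bar e$ be the average of $e_2,\dots,e_N$. The parameter $(0,1+2\bar e,0,1)$ has $Z_N=1$, so $\Delta_N\ge(N-1)\bar e^2/2$. The Gaussian tail and the law of the iterated logarithm prove the two claims.

*Remark 5.* Condition A6 can hold with bounded $\nu_N$. In (7), add the constraint $|a-c|\ge1/10$ and take $r_k=k^{-1/2}$. The differences $r_k-r_{k-1}$ are square summable, so $\nu_N$ is bounded. However, the spectrum determines $a$, and $(z+a)^{-1}r$ is not square summable, so A6 holds.

## VII. Conclusions

For stable Gaussian ARMAX networks with a compact parameter set and a deterministic exogenous signal, ML is consistent in probability on the set exactly when some estimator is. The error bounds require neither a stable predictor nor a regular parametrization of the noise. Under A1 and A5, a polynomially bounded signal with excitation outgrowing $\ln\ln N$ gives convergence with probability one, and this rate is sharp.

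The proofs use Gaussianity and the exact likelihood. They do not cover the approximation with zero initial covariance used for computation in [1], or exogenous signals generated by feedback from the measurements.

## VIII. Appendix

In Appendices A–C, all parameters belong to $\Theta_\rho$. Unless stated otherwise, $K$ depends only on $n,p,m,\rho$, an upper bound for $\chi(\theta_0)$, and the numbers $\eta$ or $\gamma$ where they occur. Let
$$s=np,\qquad\bar s=2s+4,\qquad N_*=6(s+1).$$

### A. Comparison of Covariance Matrices

Let $v=\sum_kv_kz^k$ be a finite sum with row vectors $v_k\in\mathbb C^{1\times p}$. We write $\|v\|_2$ for the Euclidean norm of its coefficients, and $V_N$ for the space of such sums supported in $[1,N]$. For a matrix function $\Psi$ on the unit circle, define
$$\Psi[v,v']=\frac1{2\pi}\int_{-\pi}^{\pi}(v\Psi v'^*)(e^{i\omega})\,d\omega,\qquad\|v\|_\theta^2=\Phi_\theta[v,v].$$
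Then $\|v\|_\theta^2$ is the variance of $\sum_kv_kw_k$, so its matrix on $V_N$ is $\Gamma_N(\theta)$. This norm is shift invariant, and $\|gv\|_\theta\le\|g\|_\infty\|v\|_\theta$ for scalar $g$. We abbreviate $\|\cdot\|_{\theta_0}$ to $\|\cdot\|_0$.

Let $\|\Psi\|_{(N)}$ be the Frobenius norm of the form $\Psi[\cdot,\cdot]$ in an orthonormal basis of $(V_N,\|\cdot\|_0)$. We will use the following consequence of shift invariance. Suppose that two linear maps have norms $\kappa_1,\kappa_2$ with respect to $\|\cdot\|_0$, and that their ranges are supported in a common interval of length $N$. Composing the form with these maps gives a form of Frobenius norm at most $\kappa_1\kappa_2\|\Psi\|_{(N)}$.

For a signal $y$, define
$$|y|_N=\big(y^T\Gamma_N(\theta_0)^{-1}y\big)^{1/2}=\sup\Big\{\Big|\sum_kv_ky_k\Big|:v\in V_N,\ \|v\|_0\le1\Big\}. \tag{8}$$
This quantity is nondecreasing in $N$.

We use the matrix Fejér–Riesz theorem [19]. It states that a matrix trigonometric polynomial of degree at most $n$ that is positive definite almost everywhere on the circle equals $WW^*$ there, where $W$ is a square polynomial in $z$ of degree at most $n$ with $\det W\ne0$ for $|z|<1$. Applied to $S_\theta$, together with (1), it gives
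$$(1-\rho)^n\|v\|_\theta\le\|vW\|_2\le2^n\|v\|_\theta,\qquad\det W(z)=\det W(0)\prod_{i=1}^s(1-\zeta_iz), \tag{9}$$
where $|\zeta_i|\le1$.

The next lemma splits a long sum into short ones without a lower bound on the spectrum. The replacement of $1-\zeta z$ by $1-\zeta^hz^h$ in its proof is known in filter design as scattered look-ahead [20].

**Lemma 6.** Let $\theta\in\Theta_\rho$ and let $h,L\ge1$ be integers. There are linear maps $\Pi_0,\dots,\Pi_L$ on $V_{Lh}$ such that $\Pi_jv$ is supported in $[jh+1,(j+s+1)h]$ and
$$v=\sum_{j=0}^L\Pi_jv,\qquad\|\Pi_jv\|_\theta\le KL^{s+1}\|v\|_\theta. \tag{10}$$
Here $K$ depends only on $n,p,\rho$. Moreover, for any $v\in V_N$, the truncation $v^{[j]}=\sum_{k\le j}v_kz^k$ satisfies
$$\|W\|_\infty\|v^{[j]}\|_2\le(2j)^s\chi(\theta)^{1/2}\|vW\|_2. \tag{11}$$

*Proof.* Let $\delta(z)=\prod_{i=1}^s(1-\zeta_i^hz^h)$. Since $\det W$ divides $\delta$, the matrix $Q=\delta W^{-1}$ is a polynomial. Its degree is at most $(p-1)n+s(h-1)\le sh$.

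Let $\tilde v=vW/\delta$, viewed as a formal power series, so that $v=\tilde vQ$. The coefficients of $1/\delta$ of degree below $Lh$ have absolute sum at most $L^s$. Hence the part $\tilde v^j$ of $\tilde v$ supported in $[jh+1,(j+1)h]$ satisfies $\|\tilde v^j\|_2\le L^s\|vW\|_2$ for $j<L$.

For $j<L$, put $\Pi_jv=\tilde v^jQ$. This has the required support, and
$$\|(\Pi_jv)W\|_2=\|\tilde v^j\delta\|_2\le2^sL^s\|vW\|_2.$$
Put
$$\Pi_Lv=v-\sum_{j<L}\Pi_jv=\Big(\tilde v-\sum_{j<L}\tilde v^j\Big)Q.$$
The first expression has no terms of degree above $(L+s)h$, and the second has none of degree at most $Lh$. The triangle inequality and (9) complete the proof of (10).

For (11), write $v=(vW)\operatorname{adj}W/\det W$. The first $j$ coefficients of $1/\det W$ have absolute sum at most $j^s/|\det W(0)|$. Now use $\|\operatorname{adj}W\|_\infty\le\|W\|_\infty^{p-1}$ and $\|\det W\|_\infty\le2^s|\det W(0)|$. ∎

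**Lemma 7.** Let $N'\ge N\ge N_*$.

(a) If $\Gamma_N(\theta')\preceq\kappa\Gamma_N(\theta)$, then $\Gamma_{N'}(\theta')\preceq K\kappa(N'/N)^{\bar s}\Gamma_{N'}(\theta)$.

(b) If $P$ is a matrix trigonometric polynomial of degree at most $2n$, then $\|P\|_{(N')}\le K(N'/N)^{\bar s}\|P\|_{(N)}$.

*Proof.* Take $h=\lfloor N/(3(s+1))\rfloor$ and $L=\lceil N'/h\rceil\le KN'/N$ in Lemma 6. Each piece is then supported in an interval of length at most $N/3$.

For (a), use the maps associated with $\theta$. Shift invariance gives, for $v\in V_{N'}$,
$$\|v\|_{\theta'}\le\sum_j\|\Pi_jv\|_{\theta'}\le\sqrt\kappa\sum_j\|\Pi_jv\|_\theta\le K\sqrt\kappa L^{s+2}\|v\|_\theta.$$

For (b), use the maps associated with $\theta_0$, and write $P[v,v']=\sum_{i,j}P[\Pi_iv,\Pi_jv']$. A term vanishes if its two intervals are more than $2n$ apart. Otherwise, they lie in a common interval of length at most $2N/3+2n\le N$, and the term has Frobenius norm at most $KL^{2s+2}\|P\|_{(N)}$. There are $(L+1)^2$ terms. ∎

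For a scalar series $g=\sum_jg_jz^j$, define the submultiplicative norm
$$\|g\|_\dagger=\sum_j|g_j|(1+|j|)^{\bar s}.$$

**Lemma 8.** Let $N\ge N_*$ and let $P$ be as in Lemma 7. Then $\|gP\|_{(N)}\le K\|g\|_\dagger\|P\|_{(N)}$. If $g$ is causal and $y_k=0$ for $k\le0$, then $|gy|_N\le K\|g\|_\dagger|y|_N$.

*Proof.* It suffices to consider monomials. For $v,v'\in V_N$, we have $(z^jP)[v,v']=P[z^jv,v']$, and both arguments are supported in one interval of length $N+|j|$. Lemma 7(b) gives
$$\|z^jP\|_{(N)}\le\|P\|_{(N+|j|)}\le K(1+|j|)^{\bar s}\|P\|_{(N)}.$$

For $j\ge1$, the sum $\sum_kv_ky_{k-j}$ is the pairing of $y$ with $z^{-j}(v-v^{[j]})\in V_N$. By (9) and (11), this element has norm at most $Kj^s\|v\|_0$. Hence (8) gives $|z^{-j}y|_N\le Kj^s|y|_N$. ∎

### B. Covering of the Model Set

Let $\mathcal E$ be the space of real $p\times m$ filters $E=\sum_{j=1}^{2n}E_jz^{-j}$. We call $(N,N')$ *admissible* if
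$$N\le N'\le2N\quad\text{and}\quad|Er|_{N'}\le2|Er|_N\ \text{ for all }E\in\mathcal E.$$
The pair $(N,N)$ is always admissible. Let $n_*=p^2(4n+1)+2npm+2n+1$.

**Lemma 9.** For each $\eta>0$ there are $N_0$ and $K$ with the following property. Let $(N,N')$ be admissible with $N\ge N_0$, let $R\ge1$, and put
$$\mathcal B=\{\theta\in\Theta_\rho:D_N(\theta,\theta_0)\le R\}.$$
There is a map $\iota$ from $\mathcal B$ into a ball of radius $Ke^{\eta R}$ in a real seminormed space of dimension $n_*$ such that
$$\big\|\Gamma^{-1/2}\big(\Gamma_{N'}(\theta)-\Gamma_{N'}(\theta')\big)\Gamma^{-1/2}\big\|_F+\big\|\Gamma^{-1/2}\big(\mu(\theta)-\mu(\theta')\big)\big\|\le\|\iota(\theta)-\iota(\theta')\| \tag{12}$$
for all $\theta,\theta',\theta''\in\mathcal B$, where $\Gamma=\Gamma_{N'}(\theta'')$.

*Proof.* Let $J=\lceil9/\eta\rceil$, $N_0=2JN_*$ and $l=\lfloor N/(2J)\rfloor\ge N_*$. Fix $\theta\in\mathcal B$ and put $g_\theta=d_\theta d_{\theta_0}$.

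*Step 1: comparison of covariances.* Consider the filtered noise $g_\theta w$ on the blocks $[(2i-1)l+1,2il]$, $1\le i\le J$. These values are functions of $w_1,\dots,w_N$. Under both $\theta$ and $\theta_0$, the spectrum of $g_\theta w$ is a trigonometric polynomial of degree at most $2n\le l$. The blocks are therefore independent and identically distributed under both laws.

By (2), the distance between the two laws of $(w_1,\dots,w_N)$ is at most $R$. Hence the distance for one block is at most $R/J$. Applying (2) to a block shows that each generalized eigenvalue $\sigma$ of its two covariance matrices satisfies
$$\max(\sigma,1/\sigma)\le(1+\sigma)^2/\sigma\le4e^{4R/J}.$$
These matrices represent $\|g_\theta v\|_\theta^2$ and $\|g_\theta v\|_0^2$ on $V_l$. By (1), removing $g_\theta$ changes the comparison by a constant factor. Since $N'/l\le8J$, Lemma 7(a), used in both directions, gives
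$$\kappa^{-1}\Gamma_{N'}(\theta_0)\preceq\Gamma_{N'}(\theta)\preceq\kappa\Gamma_{N'}(\theta_0),\qquad\kappa=Ke^{4R/J}\ge1. \tag{13}$$
The same inequalities hold with $N$ in place of $N'$.

*Step 2: bounds on numerators.* From (2) and (13),
$$\|\Phi_\theta-\Phi_{\theta_0}\|_{(N)}^2=\sum_i(\sigma_i-1)^2\le4(1+\kappa)^2R,\qquad|\mu(\theta)-\mu(\theta_0)|_N^2\le4(1+\kappa)R.$$
Define
$$P_\theta=|g_\theta|^2(\Phi_\theta-\Phi_{\theta_0}),\qquad E_\theta=g_\theta\big(\mathbf G_c(\theta)-\mathbf G_c(\theta_0)\big).$$
Then $P_\theta$ is a trigonometric polynomial of degree at most $2n$ with real coefficients, and $E_\theta\in\mathcal E$.

We have $P_\theta[v,v']=(\Phi_\theta-\Phi_{\theta_0})[g_\theta v,g_\theta v']$, and $g_\theta V_{N-2n}$ is supported in an interval of length $N$. Thus $\|P_\theta\|_{(N-2n)}\le K\kappa\sqrt R$. Lemma 8 gives $|E_\theta r|_N\le K\kappa\sqrt R$. Since $N-2n\ge N/2\ge N_*$, Lemma 7(b) and admissibility yield
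$$\|P_\theta\|_{(N')}+|E_\theta r|_{N'}\le K\kappa\sqrt R. \tag{14}$$

*Step 3: construction of $\iota$.* Drop the subscript $\theta$, and use primes for quantities belonging to $\theta'$. Then
$$\begin{aligned}\Phi-\Phi'&=|g|^{-2}(P-P')+(|g|^{-2}-|g'|^{-2})P',\\ \mu-\mu'&=g^{-1}(E-E')r+(g^{-1}-g'^{-1})E'r.\end{aligned}$$
Each $g$ is a product of $2n$ factors $1-\alpha z^{-1}$ with $|\alpha|\le\rho$. Hence $g^{-1}$ is causal, and $g$, $g^{-1}$ and $|g|^{-2}$ have $\dagger$-norm at most $K$. Submultiplicativity also gives
$$\|g^{-1}-g'^{-1}\|_\dagger+\big\||g|^{-2}-|g'|^{-2}\big\|_\dagger\le K\|g-g'\|_\dagger.$$
By Lemma 8 and (14),
$$\|\Phi-\Phi'\|_{(N')}+|\mu-\mu'|_{N'}\le K\Big(\|P-P'\|_{(N')}+|(E-E')r|_{N'}+\kappa\sqrt R\,\|g-g'\|_\dagger\Big).$$
By (13), the left side of (12) is at most $\kappa$ times the left side of this inequality.

Equip the $n_*$-dimensional space of triples $(P,E,g)$ with the seminorm $\|P\|_{(N')}+|Er|_{N'}+\|g\|_\dagger$. Then
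$$\iota(\theta)=K\kappa\big(P_\theta,\ E_\theta,\ \kappa\sqrt R\,g_\theta\big)$$
satisfies (12). Its seminorm is at most $K\kappa^2\sqrt R\le K\sqrt R\,e^{8\eta R/9}\le Ke^{\eta R}$. ∎

We will use the standard volume bound: a subset of a ball of radius $R$ in a $d$-dimensional seminormed space has an $\varepsilon$-net consisting of at most $(1+2R/\varepsilon)^d$ of its own points.

### C. Uniform Bounds for the Likelihood Ratio

The first lemma is a form of Dudley's chaining argument [21].

**Lemma 10.** Let $X$ be a standard Gaussian vector, and let
$$Y_\theta=\tfrac12(X^TF_\theta X-\operatorname{tr}F_\theta)+f_\theta^TX,\qquad\theta\in T,$$
with $F_\theta$ symmetric. Suppose that a map $\iota$ into a $d$-dimensional real seminormed space satisfies
$$\|F_\theta-F_{\theta'}\|_F+\|f_\theta-f_{\theta'}\|\le\|\iota(\theta)-\iota(\theta')\|\le\varepsilon,\qquad\theta,\theta'\in T.$$
Then, for any $\bar\theta\in T$,
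$$\mathbb E\exp\Big(\sup_{\theta\in T}\frac{|Y_\theta-Y_{\bar\theta}|}{6\varepsilon}\Big)\le3\cdot12^{2d}.$$

*Proof.* If $Y$ has the stated form with $\|F\|_F+\|f\|\le1/2$, then
$$\ln\mathbb Ee^Y=-\tfrac12\ln\det(I-F)-\tfrac12\operatorname{tr}F+\tfrac12f^T(I-F)^{-1}f\le\tfrac12\|F\|_F^2+\|f\|^2\le\tfrac14.$$
The same holds for $-Y$, so $\mathbb Ee^{|Y|}\le3$.

Choose $2^{-k}\varepsilon$-nets $T_k\subset T$ with at most $(3\cdot2^k)^d$ points, starting with $T_0=\{\bar\theta\}$. Let $\xi_k$ be the maximum of $2^k|Y_\theta-Y_{\theta'}|/(6\varepsilon)$ over the pairs in $T_k\times T_{k-1}$ at distance at most $3\cdot2^{-k}\varepsilon$. Then $\mathbb Ee^{\xi_k}\le3(3\cdot2^k)^{2d}$.

Telescoping along nearest net points bounds the supremum in the lemma by $\sum_{k\ge1}2^{-k}\xi_k$. By Hölder's inequality, the expectation is at most $\prod_k(\mathbb Ee^{\xi_k})^{2^{-k}}\le3\cdot12^{2d}$. ∎

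**Lemma 11.** For each $\gamma\in(0,1)$ there are $N_0$ and $K$ such that, for admissible $(N,N')$ with $N\ge N_0$ and for $t\ge0$,
$$\mathbb P_0\big(Z_k(\theta)\ge1\text{ and }D_k(\theta,\theta_0)\ge t\text{ for some }k\in[N,N'],\ \theta\in\Theta_\rho\big)\le Ke^{-\gamma t}.$$

*Proof.* Let $q=3/(1-\gamma)$, and use Lemma 9 with $\eta=1/(qn_*)$. For each integer $j\ge0$, take $R=j+1$. The shell $\{j\le D_N(\theta,\theta_0)<j+1\}$ can then be partitioned into at most $Ke^{j/q}$ cells of $\iota$-diameter at most $1/(36q)$.

Fix a cell $\mathcal C$ in shell $j$, and put $t_j=\max(t,j)$. Let $\bar k$ be the first $k\in[N,N']$ for which some $\bar\theta\in\mathcal C$ has $D_k(\bar\theta,\theta_0)\ge t$. If there is no such $k$, the cell does not contribute. Both $\bar k$ and $\bar\theta$ are deterministic, and monotonicity gives $D_{\bar k}(\bar\theta,\theta_0)\ge t_j$. Define
$$U_k=\sup_{\theta\in\mathcal C}\mathcal L_k(\theta)/\mathcal L_k(\bar\theta).$$
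By continuity, the supremum may be taken over a countable dense subset.

We first bound the $q$th moment of $U_{N'}$ under $\mathbb P_{\bar\theta}$. Standardize the first $N'$ samples using the mean and covariance of $\bar\theta$. A model $\theta\in\mathcal C$ then has mean $m_\theta$ and covariance $I+\Lambda_\theta$, where $\|\Lambda_\theta\|_F+\|m_\theta\|\le1/2$ by (12). Its log-likelihood ratio equals $Y_\theta$ minus a Kullback–Leibler divergence, with
$$F_\theta=I-(I+\Lambda_\theta)^{-1},\qquad f_\theta=(I+\Lambda_\theta)^{-1}m_\theta.$$
The resolvent identity and (12) give
$$\|F_\theta-F_{\theta'}\|_F+\|f_\theta-f_{\theta'}\|\le6\|\iota(\theta)-\iota(\theta')\|\le1/(6q).$$
Since $Y_{\bar\theta}=0$, Lemma 10 yields
$$\mathbb E_{\bar\theta}U_{N'}^q\le3\cdot12^{2n_*}. \tag{15}$$
Under $\mathbb P_{\bar\theta}$, the process $U_k$ is a supremum of nonnegative martingales. Hence $U_k^q$, $k\le N'$, is a submartingale.

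Let $\tau$ be the first $k\ge\bar k$ with $Z_k(\bar\theta)U_k\ge1$. The cell contributes to the event in the lemma only if $\tau\le N'$. We distinguish two cases.

Under $\mathbb P_0$, the process $Z_k(\bar\theta)^{1/2}$ is a nonnegative supermartingale with mean $e^{-D_k(\bar\theta,\theta_0)}$. Its maximal inequality gives
$$\mathbb P_0\big(\tau\le N',\ Z_\tau(\bar\theta)\ge e^{-t_j/q}\big)\le e^{t_j/(2q)-t_j}.$$
If instead $Z_\tau(\bar\theta)<e^{-t_j/q}$, then $Z_\tau(\bar\theta)U_\tau^q\ge U_\tau^{q-1}\ge e^{(1-1/q)t_j}$. A change of measure and optional stopping give
$$\mathbb E_0\big[Z_\tau(\bar\theta)U_\tau^q;\ \tau\le N'\big]=\mathbb E_{\bar\theta}\big[U_\tau^q;\ \tau\le N'\big]\le\mathbb E_{\bar\theta}U_{N'}^q.$$
By Markov's inequality and (15), the two cases together have probability at most $Ke^{-(1-1/q)t_j}$.

Finally, $(1-1/q)t_j\ge\gamma t+2j/q$. Summing over all cells gives the bound $Ke^{-\gamma t}\sum_{j\ge0}e^{-j/q}$. ∎

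*Proof of Theorem 2.* Lemma 11 with $N'=N$ bounds $\mathbb P_0(\Delta_N>t)$. Taking limits from below in $t$ proves (a).

For (b), constants may also depend on $r$ and $\theta_0$. We divide time according to the growth of a determinant, as in [22]. The quadratic forms $Q_N(E)=|Er|_N^2$ on $\mathcal E$ are nondecreasing, so their kernels are constant from some $N_1$ on. Restrict the forms to a fixed complement of this kernel, where they are positive definite. An empty determinant is taken to be one. Equations (8), (9) and (11) give $|y|_N\le KN^s\|y\|$, and hence
$$N\det Q_N\le K\Big(N+\sum_{k=1}^N\|r_k\|^2\Big)^K. \tag{16}$$

Let $N_{j+1}$ be the smallest integer above $N_j$ for which $(N_j,N_{j+1})$ is not admissible. Then either $N_{j+1}>2N_j$ or $\det Q_{N_{j+1}}\ge4\det Q_{N_j}$. Thus $N_j\det Q_{N_j}$ at least doubles at each step, and (16) gives $\ln j\le\ell_{N_j}+K$ for large $j$.

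Fix $\varepsilon>0$ and choose $\gamma<1$ with $\gamma(1+\varepsilon)>1$. Apply Lemma 11 to $(N_j,N_{j+1}-1)$ with $t=(1+\varepsilon)\ln j$. The resulting probabilities are summable. Therefore, with probability one,
$$\Delta_N\le(1+\varepsilon)\ln j\le(1+\varepsilon)(\ell_N+K),\qquad N_j\le N<N_{j+1},$$
for all large $j$. Letting $\varepsilon$ tend to zero proves (b). ∎

### D. Sharpness of the Excitation Condition

*Proof of Theorem 5.* Both sufficiency claims follow from Theorem 4. If $\nu_N$ is bounded, then $r$ has finite support, and two models $(0,b,0,1)$ with different $b$ violate A6. Theorem 3 then completes (a).

For (b), let $\theta_0=(0,1,0,1)$, so that $\Gamma_N(\theta_0)=I$, and suppose that $\liminf\nu_N/\ln\ln N<\infty$. Choose $N^\circ\to\infty$ along which this ratio is bounded, and put
$$J=\lfloor(\ln N^\circ)^{1/3}\rfloor,\qquad\ell=\ln J,\qquad N_j=J^j,\qquad h_j=\sqrt{\ell/(8N_j)}.$$
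All limits below are taken along this sequence, uniformly in $J<j\le2J$. Constants may depend on $r$. Since $N_j\le N^\circ$,
$$\sum_{k\le N_j}r_k^2\le K\ell. \tag{17}$$

*Step 1: localization.* The Fourier coefficients of $\ln\Phi_\theta$ at lags zero and one are $\ln\lambda$ and $c-a$. The spectra are uniformly bounded above and away from zero on $\Theta$, so $|c-a|+|\lambda-1|\le K\|\Phi_\theta-1\|_\infty$. Also, $\ell_{N_j}\le2\ell$ for large $J$. By Lemma 1 and Theorem 2(b), there is a constant $K_1\ge1$ such that
$$\mathbb P_0\big(\hat\theta_{N_j}\in T_j\text{ for all }J<j\le2J\big)\to1, \tag{18}$$
where $T_j=\{\theta\in\Theta:|c-a|+|\lambda-1|\le K_1h_j\}$.

*Step 2: change of measure.* We use the second-moment method for mixtures of alternatives [23]. Let $\Lambda_j$ be the symmetric matrix supported on the index block $(N_{j-1},N_j]$, with entries $h_j$ on the first off-diagonals, $-h_j$ on the second, and zero elsewhere. Then $\|\Lambda_j\|\le4h_j$ and $\|\Lambda_j\|_F^2\le\ell/2$.

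Let $\mathbb Q_j$ be the Gaussian law with mean $\mu(\theta_0)$ and covariance $I+\Lambda_j$. The blocks are disjoint, so the densities $d\mathbb Q_j/d\mathbb P_0$ are independent under $\mathbb P_0$. Their second moments are
$$\det(I-\Lambda_j^2)^{-1/2}\le e^{\|\Lambda_j\|_F^2}\le\sqrt J.$$
Their average therefore has mean one and variance at most $J^{-1/2}$. Consequently, for any events $\mathcal A_j$,
$$\mathbb P_0\Big(\bigcup_j\mathcal A_j\Big)\ge\min_j\mathbb Q_j(\mathcal A_j)-J^{-1/4}. \tag{19}$$

*Step 3: the likelihood under $\mathbb Q_j$.* Put $N=N_j$ and $h=h_j$. For $\theta\in T_j$, write $c=a+h\bar c$ and $\lambda=1+h\bar\lambda$. Then $\Phi_\theta=\lambda|1+h\bar c/(z+a)|^2$, so
$$\frac{\Phi_\theta-1}{h}=\bar\lambda+\bar c\sum_{i\ge1}(-a)^{i-1}(z^i+z^{-i})+O(h). \tag{20}$$
The left side and its first derivatives in $(a,\bar c,\bar\lambda)$ are uniformly bounded. Hence $\Lambda=\Gamma_N(\theta)-I$ satisfies $\|\Lambda\|=O(h)$ and $\|\Lambda\|_F=O(\sqrt\ell)$, and it is $K\sqrt\ell$-Lipschitz in these variables in the Frobenius norm. By (17), $\Delta\mu=\mu(\theta)-\mu(\theta_0)$ is $K\sqrt\ell$-Lipschitz in $(a,b)$.

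Under $\mathbb Q_j$, the centered variable $\ln Z_N(\theta)$ has the form in Lemma 10, with
$$F_\theta=(I+\Lambda_j)^{1/2}\big(I-(I+\Lambda)^{-1}\big)(I+\Lambda_j)^{1/2},\qquad f_\theta=(I+\Lambda_j)^{1/2}(I+\Lambda)^{-1}\Delta\mu.$$
Take $\iota(\theta)=K\sqrt\ell\,(a,b,\bar c,\bar\lambda)$ and $\bar\theta=\theta_0$. The lemma shows that the centered variable is $O(\sqrt\ell)$ in probability, uniformly on $T_j$.

Put $q_\theta=\frac12\Delta\mu^T(I+\Lambda)^{-1}\Delta\mu\ge0$. The mean of $\ln Z_N(\theta)$ is
$$-\tfrac12\ln\det(I+\Lambda)+\tfrac12\operatorname{tr}F_\theta-q_\theta=\tfrac12\operatorname{tr}(\Lambda\Lambda_j)-\tfrac14\operatorname{tr}\Lambda^2-q_\theta+O(h\ell).$$
We evaluate the traces using (20), $Nh^2=\ell/8$ and $N_{j-1}/N_j\to0$. This gives
$$\ln Z_N(\theta)=\frac\ell8\Big(\bar c(1+a)-\frac{\bar c^2}{2(1-a^2)}-\frac{\bar\lambda^2}4\Big)-q_\theta+o(\ell) \tag{21}$$
in $\mathbb Q_j$-probability, uniformly on $T_j$.

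*Step 4: comparison.* If $|a|\le\varepsilon$, the expression in parentheses in (21) is at most $(1+\varepsilon)^2/2$. For small $\varepsilon$, the point $\theta_j=(4\varepsilon,1,4\varepsilon+h_j,1)$ belongs to $T_j$. At this point the expression is at least $\frac12+4\varepsilon-K\varepsilon^2$, and $q_{\theta_j}\le K\varepsilon^2\ell$. Thus, for a sufficiently small fixed $\varepsilon>0$, the events
$$\mathcal A_j=\Big\{Z_{N_j}(\theta_j)>\sup_{\theta\in T_j,\ |a|\le\varepsilon}Z_{N_j}(\theta)\Big\}$$
satisfy $\min_j\mathbb Q_j(\mathcal A_j)\to1$.

By (18) and (19), $\mathbb P_0(\sup_{N\ge J}|\hat a_N|>\varepsilon)\to1$. These events decrease with $J$, so each has probability one. Hence $\limsup_N|\hat a_N|\ge\varepsilon$ with probability one. ∎
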